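# Optimal Approximation Rates of Neural Koopman Cascades of Every Depth for Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a nonlinear control system can be modeled by linear dynamics and static nonlinear maps when no nonlinearity lies in a feedback loop. The models are cascades of one autonomous linear block and $L$ driven linear blocks of dimension at most $N$, joined by arbitrary continuous maps. We consider smooth continuous-time control-affine systems with bounded inputs on a compact convex invariant set. For every such system and every fixed $L$, the best worst-case state error on a finite horizon has order exactly $N^{-\nu_L}$. Here $\nu_L$ is the least weight of a nonvanishing Lie bracket in an explicit family. If the whole family vanishes, the error decays faster than every power. The hardest systems have $\nu_L=(L-1)2^L+1$, and the Duffing oscillator has $\nu_L=(3L-2)2^L+2$. For incrementally exponentially stable systems, the same rates hold on the infinite horizon. Quadratic dissipativity about an equilibrium then transfers in both directions between the system and an order-optimal model, with a margin of the same order.

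## I. Introduction

Koopman models describe a nonlinear system by linear dynamics in a latent space [2], often with neural networks as encoder and decoder [3]. To be useful in control, such a model should also carry properties of the system, such as dissipativity [4]. Xu, Sivaranjani, and Gupta [1] asked for more: a certificate obtained on the model should apply to the true system. Their conditions require a dissipativity margin that absorbs the identification errors, including the error from using finitely many latent states.

This leaves open how small that error can be. With inputs, exact linear lifts exist only for very special systems, even in infinite dimension [5], [6]. There are two ways to improve a model without closing a loop around a nonlinearity. One can enlarge the linear block, or one can pass its state through a static network into another linear block. Repeating the second step gives a cascade, which is also the structure of deep state-space sequence models [8].

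In this paper, we find the exact trade-off between the two. Our setting is a smooth continuous-time control-affine system with bounded inputs on a compact convex invariant set. We prove that the optimal finite-horizon error with $L$ driven blocks of dimension $N$ has order $N^{-\nu_L}$, whenever an explicit Lie bracket index $\nu_L$ is finite. The lower bound allows all continuous connecting maps, with no restriction on their size or Lipschitz constants. For the Duffing oscillator studied in [1], the exponents at depths one, two, and three are $4$, $18$, and $58$. For incrementally exponentially stable systems, the upper bound holds for all time and as an $\mathcal L_2$-gain. It therefore gives a two-way transfer of dissipativity.

One linear block with a nonlinear readout is already universal [7], [8], and upper bounds on its error are known for certain function classes [9]. That noncommuting inputs limit approximation from linear measurements is familiar from stochastic numerics [10]. At depth one our theorem is a deterministic statement of that kind. Its main content concerns $L\ge2$, where the latent state depends nonlinearly on the input.

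The link between cascades and solvable Lie algebras goes back at least to Krener [11]. The closest recent work is that of Heo et al. [12], who relate depth to towers of Lie algebra extensions and obtain an error bound that improves with depth. Gonzalez et al. [13] interpret Newton iterations as stacked linear layers. To our knowledge, these works do not give the optimal dependence on width, or a matching lower bound.

Our proofs borrow several ideas. The correction step in the upper bound is Fer's [14]. Antipodal arguments for continuous encoders are standard in nonlinear approximation [15]. The use of nested commutators is in the spirit of Barrington [16]. What we add is a multiscale storage scheme, and a recursive construction of input paths that successive blocks cannot detect.

Section II sets up the problem, and Section III states the results. Section IV computes the exponents for two dissipative systems. Proofs are collected in the Appendix.

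**Notation:** $\|\cdot\|$ is the Euclidean or induced norm. The Lie bracket of vector fields is $[Y,Y']=(DY')Y-(DY)Y'$, and $\mathrm{ad}_YY'=[Y,Y']$. The letters $c,C$ denote positive constants that may change from line to line.

## II. Preliminaries

Consider the system

$$\Sigma:\quad \dot x=g_0(x)+\sum_{a=1}^m u_ag_a(x),\qquad y=h(x,u),\qquad x(0)=x_0, \tag{1}$$

on a horizon $[0,T)$ with $0<T\le\infty$. Inputs are measurable functions with values in $\mathcal U\subset\mathbb R^m$.

**Assumption 1.** The fields $g_0,\dots,g_m$ are $C^\infty$ on $\mathbb R^n$. The set $\mathcal U$ is compact and has $0$ in its interior. The state set $\mathcal X\subset\mathbb R^n$ is compact and convex, has nonempty interior, and is forward invariant under all inputs.

**Assumption 2.** There are $C,\alpha>0$ such that any two trajectories in $\mathcal X$ with the same input satisfy $\|x(t)-x'(t)\|\le Ce^{-\alpha t}\|x(0)-x'(0)\|$ for $0\le t<T$.

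For finite $T$, Assumption 2 follows from Assumption 1 by Gronwall's inequality. For $T=\infty$, it is incremental exponential stability.

**Definition 1 (Dissipativity).** Let $w(y,u)=y^\top Qy+2y^\top Su+u^\top Ru$. A system or model initialized from $x_0\in\mathcal X$ is *$(Q,S,R)$-dissipative* if there is a function $V:\mathcal X\to[0,\infty)$ with $V(0)=0$ such that $\int_0^tw(y,u)\,ds\ge-V(x_0)$ for all $x_0$, $u$, and $t\ge0$.

For $\Sigma$, this is equivalent to the existence of a nonnegative storage function that vanishes at the origin [17].

In continuous time, the state predictor of [1] is

$$\dot z=Az+Bu,\qquad z(0)=\phi(x_0),\qquad \hat x=\psi(z), \tag{2}$$

with encoder $\phi$ and decoder $\psi$.

## III. Approximation by Dissipative Neural Koopman Cascades

### A. Neural Koopman Cascades

A *cascade of depth $L\ge1$ and width $N$* is a model

$$\begin{aligned}\dot z_0&=A_0z_0,\\ \dot z_j&=A_jz_j+\beta_j(z_0,\dots,z_{j-1},u),\qquad j=1,\dots,L,\\ z(0)&=\phi(x_0),\qquad \hat x=\psi(z),\end{aligned} \tag{3}$$

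where $z=(z_0,\dots,z_L)$ and $\dim z_j\le N$ for $j\ge1$. The matrices $A_j$ are arbitrary, and the maps $\beta_j,\phi,\psi$ are continuous. The autonomous block $z_0$ may have any finite dimension. It can, for example, hold the initial state and a clock. Model (2) is a cascade of depth one.

We study the optimal error

$$E_L(N)=\inf_{\text{cascades}}\ \sup_{x_0\in\mathcal X,\ u,\ 0\le t<T}\|\hat x(t)-x(t)\|.$$

### B. The Optimal Rate

**Definition 2 (Bracket index).** Fix $L$. For $j=0,\dots,L$, we define formal expressions called *cores* and *brackets* of level $j$, each with a weight.

- The cores of level $0$ are $g_1,\dots,g_m$, with weight $0$.
- A bracket of level $j$ is $\mathrm{ad}_{g_{b_1}}\cdots\mathrm{ad}_{g_{b_r}}Y$, where $Y$ is a core of level $j$, $r\ge0$, and $b_i\in\{0,\dots,m\}$. Its weight is $\mathrm{wt}(Y)+r(L-j)$.
- A core of level $j\ge1$ is $[Y,Y']$, where $Y,Y'$ are brackets of level $j-1$. Its weight is $\mathrm{wt}(Y)+\mathrm{wt}(Y')+L-j+1$.

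The index $\nu_L$ is the least weight of a core of level $L$ that does not vanish identically on $\mathcal X$. If there is none, $\nu_L=\infty$.

We measure the recent input energy by

$$[u]_t=\Big(\int_0^te^{-\alpha(t-s)/2}\|u(s)\|^2\,ds\Big)^{1/2}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $L\ge1$.*

*(i) For each positive integer $\nu\le\nu_L$ and all sufficiently large $N$, there is a cascade of depth $L$ and width $N$ with*

$$\|\hat x(t)-x(t)\|\le CN^{-\nu}[u]_t\qquad\text{for all }x_0\in\mathcal X,\ u,\ 0\le t<T. \tag{4}$$

*It has $\dim z_0=n+2$, and $A_1,\dots,A_L$ are diagonal and Hurwitz.*

*(ii) If $\nu_L<\infty$, every cascade of depth $L$ and width $N$ has worst-case error at least $cN^{-\nu_L}$.*

*The constants do not depend on $N$ or on the cascade. Hence*

$$cN^{-\nu_L}\le E_L(N)\le CN^{-\nu_L}\qquad(N\ge1)$$

*when $\nu_L<\infty$. Otherwise $E_L(N)$ decays faster than every power of $N$.*

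**Corollary 1.** *Under Assumption 1,*

$$\nu_L\ge(L-1)2^L+1,\qquad \nu_{L+1}\ge2\nu_L+1.$$

*Let $\mathfrak I$ be the ideal generated by $g_1,\dots,g_m$ in the Lie algebra generated by $g_0,\dots,g_m$. Then $\nu_L<\infty$ if and only if the $L$-th derived algebra of $\mathfrak I$ is nonzero on $\mathcal X$.*

When $\nu_L$ is finite, accuracy $\varepsilon$ therefore requires width of order $\varepsilon^{-1/\nu_L}$. If $\mathfrak I$ is not solvable on $\mathcal X$, every added block more than doubles the exponent, and no fixed depth gives a superpolynomial rate.

The weights have a simple origin. Block $j$ looks back over a window of length $N^{j-L}$ and stores a summary of each of its $N$ subwindows. On each subwindow it integrates the error left by the earlier blocks. This removes that error to first order and leaves a commutator. In the least favorable case the errors obey $e_j\approx Ne_{j-1}^2$ with $e_0=N^{-L}$, which gives the exponent $(L-1)2^L+1$. The lower bound shows that no cascade can avoid these commutators.

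### C. Dissipativity Guarantees

**Theorem 2.** *Let Assumptions 1 and 2 hold with $T=\infty$. Suppose that $0\in\mathcal X$, $g_0(0)=0$, and $h$ is Lipschitz with $h(0,0)=0$. Give the cascade of Theorem 1(i) the output $\hat y=h(\hat x,u)$.*

*(i) If either $\Sigma$ or the cascade is $(Q,S,R)$-dissipative, then the other is dissipative with $R$ replaced by*

$$R+CN^{-\nu}(\|Q\|+\|S\|)I.$$

*Here $C$ is independent of $N,Q,S,R$.*

*(ii) Suppose that $\Sigma$ is $(Q,S,R)$-dissipative with $Q\le0$, and that some matrix $D$ satisfies $w(Du,u)>0$ for all $u\ne0$. For large $N$ there is $\kappa=O(N^{-\nu})$ such that the cascade with output $(1-\kappa)\hat y+\kappa Du$ is $(Q,S,R)$-dissipative. Its uniform output error is $O(N^{-\nu})$.*

Part (i) is a transfer of the kind sought in [1]. Part (ii) parallels the perturbation stage of [1] and needs no strictness margin for $\Sigma$. Its condition on $w$ holds with $D=0$ for an $\mathcal L_2$-gain bound and with $D=I$ for passivity.

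### D. Practical Considerations

**Remark 1.** On a finite horizon, the maps in (3) can be replaced by neural networks at an arbitrarily small cost in uniform error. The order of $E_L(N)$ is then unchanged. Our results count latent states, and do not bound the number of neurons or data points. The constants depend on $L$, and those given by the proof are large. Theorem 2 does not assert that the model has a quadratic storage function.

**Remark 2.** The lower bound also covers gated diagonal layers $\dot z=\mathrm{diag}(a)z+b$, where $a,b$ are continuous functions of the input and earlier layers. Componentwise, such a layer equals $z=e^{\zeta}\zeta'$ with $\dot\zeta=a$ and $\dot\zeta'=e^{-\zeta}b$. Thus $L$ gated layers form a cascade of depth $2L$, and Theorem 1(ii) applies with $\nu_{2L}$.

## IV. Case Study

We first consider the Duffing oscillator of [1],

$$\dot x_1=x_2,\qquad \dot x_2=-x_2-x_1-x_1^3+u,\qquad |u|\le\bar u. \tag{5}$$

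It is passive with output $x_2$. Let $P=\begin{bmatrix}2&1\\1&2\end{bmatrix}$ and $H=x^\top Px+x_1^4$. Then

$$\dot H=-x^\top Px-2x_1^4+2(x_1+2x_2)u\le-H+\bar u\sqrt{8H}.$$

Hence $\mathcal X=\{H\le r\}$ satisfies Assumption 1 for every $r\ge8\bar u^2$. In the norm defined by $P$, the linear part contracts at rate $1/2$. The Jacobian of the cubic term has norm at most $4r/\sqrt3$ on $\mathcal X$. So Assumption 2 holds with $T=\infty$ when also $r\le1/5$.

Our second example is

$$\dot x=-x+u\times x+u,\qquad y=x, \tag{6}$$

with $\mathcal X$ and $\mathcal U$ the unit ball of $\mathbb R^3$. It is passive with storage $\|x\|^2/2$, and its trajectories contract at rate one.

**Proposition 1.** *The bracket indices of these systems are as follows.*

| System | $\nu_L$ | $L=1$ | $L=2$ | $L=3$ | $L=4$ |
|---|---|---|---|---|---|
| (5) | $(3L-2)2^L+2$ | 4 | 18 | 58 | 162 |
| (6) | $(L-1)2^L+1$ | 1 | 5 | 17 | 49 |

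No model (2) of the Duffing oscillator has worst-case state error of smaller order than $N^{-4}$, while two driven blocks attain $N^{-18}$. System (6) shows that the first bound of Corollary 1 is attained at every depth. It is itself bilinear, so the lower bound does not extend to general bilinear latent dynamics.

## V. Conclusions

For smooth control-affine systems satisfying Assumptions 1 and 2, Lie brackets determine the optimal approximation order of neural Koopman cascades at every fixed depth. For incrementally exponentially stable systems, that order is compatible with preserving and transferring dissipativity as in Theorem 2. Sharp bounds when the depth grows with the width, and guarantees for training these cascades from data, remain open.

## Appendix

### A. Signatures and Scaled Norms

Fix $L$ and a positive integer $\nu\le\nu_L$. We cut off the fields $g_b$ outside a neighborhood of $\mathcal X$, so that all their derivatives are bounded. Unless stated otherwise, constants are independent of the cascade and of the integer $M$ introduced below.

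Let $\mathcal A$ be the real associative algebra generated by letters $X_0,\dots,X_m$, with all words longer than $\nu+1$ set to zero. In $\mathcal A$, the exponential, logarithm, and Baker–Campbell–Hausdorff (BCH) series of elements without constant term are finite sums.

The *signature* $\sigma(u)$ of an input is the final value of the solution of

$$\dot\sigma=\sigma\xi,\qquad \sigma(0)=1,\qquad \xi=X_0+\sum_au_aX_a.$$

It is the exponential of a Lie polynomial and is multiplicative under concatenation [18].

For $a\in\mathcal A$ and a smooth function $F$, let $a\cdot F$ be obtained by replacing each $X_b$ with the Lie derivative along $g_b$. Let $\Phi_u$ be the flow map of an input of duration $\tau\le1$. Repeated integration of $\frac d{dt}F(x)=(\xi\cdot F)(x)$ gives the Chen–Fliess expansion

$$F\circ\Phi_u=\sigma(u)\cdot F+\mathcal R_u,\qquad \|\mathcal R_u\|_{C^1}\le C\tau^{\nu+2},\qquad |\mathcal R_u-\mathcal R_0|\le C\tau^{\nu+1}\!\int\|u\|. \tag{7}$$

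Indeed, $\mathcal R_u$ is a sum of iterated integrals of order $\nu+2$. All but one contain a factor $u_a$. The remaining one depends on $u$ only through the trajectory, which stays within $C\int\|u\|$ of the unforced trajectory. The constants involve finitely many derivatives of $F$.

For an integer $M\ge1$, put $\ell_j=M^{j-L}$. If $a\in\mathcal A$ has coefficient $a_v$ on the word $v$ of length $|v|$, set

$$|a|_j=\sum_v|a_v|\,\ell_j^{-|v|}.$$

This norm is submultiplicative.

Let $\mathcal Y_j\subset\mathcal A$ be the finite set of elements $\ell_jM^{-\mathrm{wt}(Y)}Y$, where $Y$ is a bracket of level $j$ written in the letters $X_b$. Let $\mathfrak I_j$ be its span. Let $\|\cdot\|_j$ be the norm on $\mathfrak I_j$ whose unit ball is the convex hull of $\pm\mathcal Y_j$. We use the same symbol for the dual norm.

By Definition 2, $\ell_j\mathrm{ad}_{X_b}$ maps $\mathcal Y_j$ into itself. For $j\ge1$, the scaled cores in $\mathcal Y_j$ are the elements $M[Y,Y']$ with $Y,Y'\in\mathcal Y_{j-1}$.

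Let $\rho$ be the representation of $\mathcal A$ with $\rho(X_b)=\mathrm{ad}_{X_b}$. For a Lie polynomial $Z$, we have $\rho(Z)=\mathrm{ad}_Z$ and $\rho(e^Z)=\mathrm{Ad}_{e^Z}$, which is conjugation by $e^Z$. The preceding facts give

$$\|\rho(a)Z\|_j\le|a|_j\|Z\|_j,\qquad \|[Z,Z']\|_j\le M^{-1}\|Z\|_{j-1}\|Z'\|_{j-1}. \tag{8}$$

Each commutator operation in a bracket of level $j$ adds at least $L-j$ to its weight. Together with $\ell_j=M\ell_{j-1}$, this gives

$$|Z|_j\le C\|Z\|_j,\qquad |a|_j\le M^{-1}|a|_{j-1}\ \text{ if $a$ has no constant term}. \tag{9}$$

For an input of duration $\tau\le\ell_j$, Gronwall's inequality gives

$$|\sigma(u)^{\pm1}-1|_j\le C\tau/\ell_j. \tag{10}$$

Finally, brackets of level $L$ with weight below $\nu$ vanish on $\mathcal X$. So do all their derivatives, since $\mathcal X$ is the closure of its interior. Brackets are homogeneous, so a product of a word, a bracket, and a word is either zero in $\mathcal A$ or unaffected by the truncation. Hence

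$$\|(aZa')\cdot F\|_{C^1(\mathcal X)}\le CM^{-\nu}|a|_L\|Z\|_L|a'|_L\qquad(Z\in\mathfrak I_L). \tag{11}$$

### B. Proof of Theorem 1(i)

*Step 1: successive corrections.* Call $[k\ell_j,(k+1)\ell_j]$ a *$j$-interval*. The *residual* of a curve $P(t)$ with constant term $1$ is

$$\eta=(P\xi-\dot P)P^{-1}.$$

If $\dot\sigma=\sigma\xi$, then $\frac d{dt}(\sigma P^{-1})=(\sigma P^{-1})\eta$.

On each $j$-interval, with left endpoint $t_0$, we construct an absolutely continuous curve $P_j$ of exponentials of Lie polynomials. It will satisfy $P_j(t_0)=1$, and its residual $\eta_j$ will lie in $\mathfrak I_j$, with

$$|P_j|_j\le C,\qquad \int_{t_0}^t\|\eta_j\|_j\le C\ell_j^{-1}\int_{t_0}^t\|u\|. \tag{12}$$

Take $P_0=e^{(t-t_0)X_0}$. Then $\eta_0=\mathrm{Ad}_{P_0}\sum_au_aX_a$, and (12) holds.

Given $P_{j-1}$, define on each $(j-1)$-interval

$$W=\int\eta_{j-1},\qquad \widehat P=e^WP_{j-1},$$

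where the integral starts at the left endpoint. By (12), $\|W\|_{j-1}\le C$. The identity

$$\Big(\frac d{dt}e^W\Big)e^{-W}=\sum_{k\ge0}\frac{\mathrm{ad}_W^k\dot W}{(k+1)!}$$

shows that $\widehat P$ has residual

$$\widehat\eta=\sum_{k\ge1}\frac{k}{(k+1)!}\,\mathrm{ad}_W^k\eta_{j-1}.$$

By (8) and (9),

$$\|\widehat\eta\|_j\le CM^{-1}\|\eta_{j-1}\|_{j-1},\qquad |\widehat P-1|_j\le C/M. \tag{13}$$

A $j$-interval consists of $M$ such subintervals. Set $P_j=\Pi\widehat P$, where $\Pi$ is the chronological product of the final values of $\widehat P$ on the completed subintervals. Both $|\Pi|_j$ and $|P_j|_j$ are at most $(1+C/M)^M$, and $\eta_j=\mathrm{Ad}_\Pi\widehat\eta$. Summing (13) over the subintervals proves (12).

*Step 2: local flow maps.* Consider the elapsed part $[t_0,t]$ of an $(L-1)$-interval, of length $\tau\le1/M$. Let $\widehat P$ be the curve constructed for $j=L$, and let $\sigma$ be the signature from $t_0$. Then

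$$\sigma(t)-\widehat P(t)=\int_{t_0}^t\sigma(s)\widehat P(s)^{-1}\,\widehat\eta(s)\,\widehat P(t)\,ds.$$

By (12) and (13), $\int\|\widehat\eta\|_L\le C\int\|u\|$. The other factors are bounded in $|\cdot|_L$.

Let $\Phi_0$ be the unforced flow over time $\tau$, and define

$$\widehat\Phi(x)=\mathrm{proj}_{\mathcal X}\Big(\Phi_0(x)+\big((\widehat P-e^{\tau X_0})\cdot\mathrm{id}\big)(x)\Big).$$

The projection is nonexpansive, so (7) and (11) give

$$\|\widehat\Phi(x)-\Phi_u(x)\|\le CM^{-\nu}\int_{t_0}^t\|u\|\qquad(x\in\mathcal X). \tag{14}$$

*Step 3: storage and decoding.* A *register* is a variable that starts at zero, integrates a signal, and is reset to zero at prescribed times. Its values are elements of $\mathcal A$ without constant term.

Layer $j$ has two registers for each of the $M$ subintervals of the current $j$-interval. During that subinterval they integrate $\eta_{j-1}$ and $\frac d{dt}(P_{j-1}-e^{\tau X_0})$, where $\tau$ is the elapsed time. Otherwise they hold their values. For $j<L$, they are reset at the end of each $j$-interval.

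Between consecutive multiples of $\ell_0$, $P_j$ is a polynomial in $t$ and the registers of layer $j$. By induction, $\dot P_j$ and $\eta_j$ are polynomials there in $t$, $u$, and the registers of layers at most $j$. Thus each layer is driven only by $t$, $u$, and earlier layers. Its driving term is zero when $u$ and the earlier registers are zero.

Call the $2M$ registers of layer $L$ for one unit interval a *bank*. Together with $t$, a bank determines the maps $\widehat\Phi$ on that interval.

Now take $M\ge2$ and $K=\lceil2\nu\alpha^{-1}\log M\rceil$. Run copies $k=0,\dots,K$ of this construction in parallel, with $M$ replaced by $M_k=\lceil M/(k+1)^3\rceil$. Copy $k$ uses $k+3$ banks in rotation. The bank for $[p,p+1]$ is reset at times $p-1$ and $p+k+2$. Each layer then has dimension at most

$$C\sum_{k=0}^K(k+3)M_k\le CM.$$

For an integer $q\ge0$ and a time $t\ge0$ with $|t-q|\le1$, define $\hat x_q(t)$ as follows. Start from the unforced state at time $p_0=\max(0,q-K)$. Apply in chronological order the maps $\widehat\Phi$ for the subintervals of $[p_0,q+1]$, taking those in $[q-k,q-k+1]$ from copy $k$. A subinterval that has not begun has elapsed time zero and contributes the identity.

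Telescoping over unit intervals with Assumption 2 shows that

$$\|x(t)-x^{\rm free}(t)\|\le C\int_0^te^{-\alpha(t-s)}\|u(s)\|\,ds, \tag{15}$$

where $x^{\rm free}$ is the unforced trajectory from $x_0$. We propagate this initial error and each local error (14) by the exact flow. This gives

$$\begin{aligned}\|\hat x_q(t)-x(t)\|&\le CM^{-\nu}\!\int_{p_0}^t(3+t-s)^{3\nu}e^{-\alpha(t-s)}\|u\|\,ds+C\!\int_0^{p_0}\!e^{-\alpha(t-s)}\|u\|\,ds\\&\le CM^{-\nu}\int_0^te^{-\alpha(t-s)/2}\|u\|\,ds\ \le\ CM^{-\nu}[u]_t.\end{aligned}$$

The decoder $\hat x=\sum_q\max(0,1-|t-q|)\,\hat x_q$ satisfies the same bound. It is continuous in $t$, $x_0$, and the last layer. It is also Lipschitz in that layer on bounded sets, uniformly in $t$ and $x_0$.

*Step 4: removing switches and resets.* In this step $M$ is fixed and constants may depend on it. Each scalar register obeys $\dot r=\gamma(t,\text{earlier registers},u)$ between resets. The reset times and the dependence of $\gamma$ on $t$ are periodic. All resets and discontinuities lie on one uniform grid.

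For small $\delta>0$, let $\chi$ be a continuous periodic function with values in $[0,1]$. Let it vanish on the grid and equal one outside the $\delta$-neighborhood $\mathcal W$ of the grid. For each register, let $a\ge0$ be continuous and periodic. Let it be supported in the windows of length $\delta$ preceding the resets, with integral $1/\delta$ over each window. Replace the register by

$$\dot{\tilde r}=-a(t)\tilde r+\chi(t)\tilde\gamma,\qquad\tilde r(0)=0,$$

where $\tilde\gamma$ is $\gamma$ evaluated at the modified earlier registers.

We claim, with constants independent of small $\delta$, that

$$|r(t)|+|\tilde r(t)|\le C[u]_t,\qquad |r(t)-\tilde r(t)|\le C\sqrt\delta\,[u]_t. \tag{16}$$

The second bound is claimed only outside the reset windows of that register.

Assume (16) for the earlier layers. They are then bounded, so $|\gamma|+|\tilde\gamma|\le C(\|u(s)\|+[u]_s)$ at time $s$. For small $\delta$, we have $e^{-\int_s^ta}\le Ce^{-\alpha(t-s)}$. Also $[u]_s\le e^{\alpha(t-s)/4}[u]_t$. Variation of constants gives the first bound for $\tilde r$, and the bounded time between resets gives it for $r$.

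Let $t_0\le t$ be the latest reset time, or zero if there is none. By Cauchy–Schwarz, the integral of $|\gamma|+|\tilde\gamma|$ over $\mathcal W\cap[t_0-\delta,t]$ is at most $C\sqrt\delta\,[u]_t$. In particular,

$$|\tilde r(t_0)|\le C(e^{-1/\delta}+\sqrt\delta)[u]_t.$$

Outside $\mathcal W$, the induction hypothesis gives $|\gamma-\tilde\gamma|\le C\sqrt\delta\,[u]_s$. Integration from $t_0$ proves the second bound.

The decoder never reads a bank during its reset windows. For small enough $\delta$, the modification therefore adds at most $M^{-\nu}[u]_t$ to the error.

Finally, let $\bar a>0$ be the mean of $a$, and put $\zeta=e^{\int_0^t(a-\bar a)}\tilde r$. Then

$$\dot\zeta=-\bar a\zeta+e^{\int_0^t(a-\bar a)}\chi\tilde\gamma.$$

With the autonomous linear block $z_0=(x_0,1,t)$, these equations have the form (3). Taking $M=\lfloor cN\rfloor$ proves (4). ∎

### C. Proof of Theorem 1(ii)

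Take $\nu=\nu_L$ and $M=N$. A core of weight $\nu$ has at most $\nu+1$ letters, so all the spaces $\mathfrak I_j$ are nonzero. Since $E_L$ is nonincreasing, it suffices to treat large $N$. All thresholds on $N$ below are independent of the cascade.

We first assume that the maps $\beta_j$ are polynomials. For step inputs on a fixed partition, the final latent state is then a polynomial in the step values. So is the signature.

**Lemma 1.** *Let $F:[-1,1]^J\to\mathbb R^q$ be continuous and semialgebraic, with $J>2q+1$. There is a point $\vartheta^*$ with at most $2q+1$ coordinates different from $\pm1$, and a continuous semialgebraic path from $-\vartheta^*$ to $\vartheta^*$ on which $F$ is constant.*

*Proof.* By the monotone–light factorization [19], the connected components of the fibers of $F$ form a compact metrizable quotient $\mathcal Z$ of the cube. The induced map $\mathcal Z\to\mathbb R^q$ has totally disconnected fibers. Such a map on a compact metric space cannot lower dimension [20, Ch. VI], so $\dim\mathcal Z\le q$. Hence $\mathcal Z$ embeds in $\mathbb R^d$ with $d=2q+1$ [20, Ch. V].

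The $d$-skeleton of the cube is $(d-1)$-connected. We can therefore build an odd continuous map from the sphere $\mathbb S^d$ into it, by extending successively over upper hemispheres and reflecting. Compose this map with the quotient map and the embedding. The Borsuk–Ulam theorem gives a point $\vartheta^*$ of the skeleton such that $\pm\vartheta^*$ lie in one component of a fiber. Components of semialgebraic sets are connected by semialgebraic paths [21, Ch. 2]. ∎

**Lemma 2.** *For each $\epsilon>0$ there is $c_0>0$ with the following property. If $\lambda$ is a linear functional on $\mathfrak I_j$ with $\|\lambda\|_j=1$, there are a step input $p$ of duration at most $\epsilon\ell_j$ and a scaled core $Y\in\mathcal Y_j$ with $|\lambda(\mathrm{Ad}_{\sigma(p)}Y)|\ge c_0$.*

*Proof.* Signatures of step inputs of duration at most $\epsilon$ span $\mathcal A$. Indeed, a functional that annihilates $e^{t_1\xi_1}\cdots e^{t_r\xi_r}$ for all small $t_i\ge0$ annihilates $\xi_1\cdots\xi_r$. The admissible $\xi_i$ span all the letters.

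Write each word $v$ as a fixed combination of such signatures. After time is scaled by $\ell_j$, the same combination equals $\ell_j^{|v|}v$. By the definition of the norm, $|\lambda(\rho(\ell_j^{|v|}v)Y)|=1$ for some word $v$ and scaled core $Y$. One term of the combination gives the claim. ∎

An *input path* is a continuous semialgebraic family $u^\theta$, $\theta\in[-1,1]$, of step inputs on a fixed partition. Given a starting latent state, the path is *$j$-hidden* if the final values of $z_0,\dots,z_j$ do not depend on $\theta$. This property involves only the starting values of those blocks.

We will prove the following statement for $j=0,\dots,L-1$.

**(H$_j$)** *For each $\epsilon\in(0,1]$ there is $c>0$ such that the following holds for large $N$. For every starting latent state and every functional with $\|\lambda\|_j=1$, there is a $j$-hidden path of duration at most $\epsilon\ell_j$ with*

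$$\sigma(u^\theta)=e^{Z(\theta)}\sigma(u^{-1}),\qquad Z(\theta)\in\mathfrak I_j,\qquad\|Z(\theta)\|_j\le1,\qquad|\lambda(Z(1))|\ge c.$$

Here $u^{-1}$ denotes the input at $\theta=-1$. The next lemma hides a path from one more block.

**Lemma 3.** *Let $1\le j\le L$, assume (H$_{j-1}$), and fix $\epsilon\in(0,1]$. For large $N$ and any starting latent state, there are $N$ consecutive time intervals, called cells, each of length at most $\epsilon\ell_{j-1}$. On cell $k$ there are finitely many input paths $u_{k,b}^\theta$, one of them indexed by $b=0$. They have the following properties, with constants depending on $\epsilon$.*

*(a) For every choice of $b_1,\dots,b_N$, the concatenation of the paths $u_{k,b_k}^\theta$ is $j$-hidden.*

*(b) We have $\sigma(u_{k,b}^\theta)=e^{\Gamma_{k,b}(\theta)}\sigma(u_{k,b}^{-1})$, where $\Gamma_{k,b}(\theta)\in\mathfrak I_j$, $\|\Gamma_{k,b}(\theta)\|_j\le C/N$, and $\Gamma_{k,0}=0$.*

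*(c) Let $\mu_1,\dots,\mu_N$ be any functionals with $\|\mu_k\|_j\le C_0$, each of modulus at least $c_0>0$ on some scaled core in $\mathcal Y_j$. Let $0<\delta\le1/4$. If $N$ is large in terms of $\epsilon,c_0,C_0,\delta$, there is a choice with at most $\delta N$ nonzero indices $b_k$ such that*

$$\Big|\sum_k\mu_k\big(\Gamma_{k,b_k}(1)\big)\Big|\ge c_1\delta.$$

*The constant $c_1>0$ depends on $\epsilon,c_0,C_0$ and not on $\delta$.*

*Proof.* Put $d=\dim\mathfrak I_{j-1}$ and $K=4\dim\mathcal A+6$. Each cell is made of a bounded number of consecutive slots of two kinds.

- There are $Kd$ *moving slots*, partitioned into $K$ groups of size $d$.
- There is a group of $d$ *switch slots* before the first moving slot, between any two consecutive moving slots, and after the last.

*Filling the slots.* Proceed chronologically. In slot $s$, place a path from (H$_{j-1}$) with its own parameter $\theta_s$ and displacement $Z_s(\theta_s)$. Choose its duration small enough for the required cell length. The starting values of $z_0,\dots,z_{j-1}$ do not depend on earlier parameters, so the construction is consistent.

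Let $G_s$ be the signature of the earlier slots of the same cell at parameter $-1$. Put $V_s(\theta)=\mathrm{Ad}_{G_s}Z_s(\theta)$, so that $V_s(-1)=0$. The signature of the cell is

$$\Big(\prod_se^{V_s(\theta_s)}\Big)G, \tag{17}$$

where $G$ is its value when all parameters are $-1$. By (8) and (10), $\mathrm{Ad}_{G_s}$ and its inverse are bounded in $\|\cdot\|_{j-1}$. In particular, $\|V_s\|_{j-1}\le C$.

We choose the functional in (H$_{j-1}$) as follows. Take a unit functional that annihilates the vectors $V_{s'}(1)$ of the earlier slots in the same group. Compose it with $\mathrm{Ad}_{G_s}$ and normalize. Then $V_s(1)$ has distance at least $c$ from the span of those vectors.

Consequently, the vectors $V_s(1)$ of each group form a basis of $\mathfrak I_{j-1}$ in which every unit vector has coordinates at most $C$. To see the bound, estimate the last coordinate using the distance, subtract that term, and repeat.

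*Proof of (a).* Set all switch parameters to $-1$. Let $F$ map the $NKd$ moving parameters to the final value of $z_j$ and the signatures of all $N$ cells. It has $q\le N(1+\dim\mathcal A)$ components, and $2q+1\le KN/2$. Lemma 1 gives a path $\vartheta(\theta)$ from $-\vartheta^*$ to $\vartheta^*$ on which $F$ is constant.

Let $u_{k,0}^\theta$ be the resulting input on cell $k$. For a switch slot $b$ of that cell, let $u_{k,b}^\theta$ be the same input with that switch set to $+1$.

The blocks below $j$ have parameter-independent values at all slot boundaries. Within a slot, their trajectories therefore depend only on that slot's parameter. By variation of constants, the final value of $z_j$ has the form

$$\text{constant}+\sum_sF_s(\theta_s).$$

Changing switches adds a vector independent of $\theta$. This proves (a).

*Proof of (b).* The signature $\sigma_k=\sigma(u_{k,0}^\theta)$ is constant by construction. Write $V_b=V_b(1)$. Let $H(\theta)$ be the product of the factors in (17) from the moving slots before $b$. Then

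$$\sigma(u_{k,b}^\theta)=H(\theta)e^{V_b}H(\theta)^{-1}\sigma_k,$$

so

$$e^{\Gamma_{k,b}(\theta)}=\exp(\mathrm{Ad}_{H(\theta)}V_b)\exp(-\mathrm{Ad}_{H(-1)}V_b).$$

By the BCH formula, $\Gamma_{k,b}$ is a Lie polynomial with bounded coefficients in a bounded number of the vectors $V_s$. Its linear terms cancel. By (8) and (9), terms of degree at least three have $\|\cdot\|_j$-norm $O(N^{-2})$. Computing the quadratic terms gives

$$\Gamma_{k,b}(\theta)=[\Delta_b(\theta),V_b]+O(N^{-2}), \tag{18}$$

where

$$\Delta_b(\theta)=\sum_{s\text{ moving, before }b}\big(V_s(\vartheta_s(\theta))-V_s(\vartheta_s(-1))\big)$$

and the sum is within cell $k$. Now (b) follows from (8).

*Proof of (c).* At most $KN/2$ coordinates of $\vartheta^*$ differ from $\pm1$. So at least $N/2$ cells contain fewer than $K$ such coordinates. Each of these cells has a moving group whose coordinates all equal $\pm1$. Fix such a cell $k$, and put

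$$\Omega(Z,Z')=\mu_k(N[Z,Z']),\qquad \omega=\max_b|\Omega(\Delta_b(1),V_b)|.$$

Let $s$ belong to that moving group. The vector $\Delta_b(1)$ is constant as $b$ ranges over a switch group. Its values $\Delta^-$ and $\Delta^+$ on the groups just before and after $s$ satisfy

$$\Delta^+-\Delta^-=\pm V_s(1).$$

Expanding $Y'\in\mathcal Y_{j-1}$ in the bases of these two switch groups gives $|\Omega(\Delta^\pm,Y')|\le C\omega$. Hence $|\Omega(V_s(1),Y')|\le C\omega$. Expanding $Y\in\mathcal Y_{j-1}$ in the basis of the moving group then gives $|\Omega(Y,Y')|\le C\omega$. The hypothesis on $\mu_k$ implies $\omega\ge c_0/C$.

By (18), for large $N$, some switch in this cell has $|\mu_k(\Gamma_{k,b}(1))|\ge c/N$. At least $N/4$ of these numbers have the same sign. Use $\lfloor\delta N\rfloor$ of the corresponding switches, and set the other indices to zero. ∎

**Lemma 4.** *(H$_j$) holds for $j=0,\dots,L-1$.*

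*Proof.* Given $\lambda$, apply Lemma 2 with $\epsilon/2$ to obtain $p$, $Y$, and $c_0$.

For $j=0$, we have $Y=\ell_0X_a$, and every path is $0$-hidden. Follow $p$ by a constant input of duration $\delta\ell_0$. Let its only nonzero component be $u_a=s(1+\theta)$, where $s>0$ is small enough to keep the input in $\mathcal U$. The BCH formula gives

$$Z(\theta)=\delta s(1+\theta)\mathrm{Ad}_{\sigma(p)}Y+O(\delta^2)$$

in $\|\cdot\|_0$. A small fixed $\delta$ proves (H$_0$).

Let $j\ge1$ and assume (H$_{j-1}$). After $p$, place the cells of Lemma 3, with a parameter $\epsilon'\le\epsilon/2$. Put

$$\Pi_k=\sigma(p)\sigma_1\cdots\sigma_{k-1},\qquad \mu_k=\lambda\circ\mathrm{Ad}_{\Pi_k}.$$

By (10), $|\Pi_k-\sigma(p)|_j\le C\epsilon'$ with $C$ independent of $\epsilon'$. Fix $\epsilon'$ so small that $|\mu_k(Y)|\ge c_0/2$ for all $k$. Since also $\|\mu_k\|_j\le C$, we can choose indices by Lemma 3(c). Let $u^\theta$ be the resulting $j$-hidden path, including $p$.

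Let $\Pi_k'$ be the signature of $u^{-1}$ up to the start of cell $k$. Then

$$e^{Z(\theta)}=\prod_k\exp\big(\mathrm{Ad}_{\Pi_k'}\Gamma_{k,b_k}(\theta)\big).$$

Each cell signature is $1+O(1/N)$ in $|\cdot|_j$, and at most $\delta N$ of them have been changed. Hence $|\Pi_k'-\Pi_k|_j\le C\delta$.

The norms of the exponents in the product sum to at most $C\delta$. By (8) and (9), $\|[Z,Z']\|_j\le C\|Z\|_j\|Z'\|_j$. Repeated use of the BCH formula therefore gives

$$Z(\theta)=\sum_k\mathrm{Ad}_{\Pi_k}\Gamma_{k,b_k}(\theta)+O(\delta^2)$$

in $\|\cdot\|_j$. Thus $\|Z(\theta)\|_j\le C\delta$ and $|\lambda(Z(1))|\ge c_1\delta-C\delta^2$. A small fixed $\delta$ completes the induction. ∎

*Completion of the proof.* Choose a core $Y$ of level $L$ and weight $\nu$, a point $\bar x\in\mathcal X$, and a coordinate function $F$ with $(Y\cdot F)(\bar x)\ne0$. Apply Lemma 3 with $j=L$, starting from $\phi(\bar x)$. The cells have total duration at most $\epsilon$, and we take $\epsilon<\min(T,1)$.

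Use the concatenation of the inputs $u_{k,0}^{-1}$ as a reference. Let $x^k$ be its state at the start of cell $k$. Let $F_k$ be $F$ composed with its flow over the cells after $k$. Define

$$\mu_k(Z)=N^\nu(Z\cdot F_k)(x^k).$$

By (11), $\|\mu_k\|_L\le C$. On the scaled core $N^{-\nu}Y$, its value is $(Y\cdot F)(\bar x)+O(\epsilon)$. Fix $\epsilon$ small, and choose indices by Lemma 3(c). Let $u^-$ and $u^+$ be the endpoints of the resulting path, and write $\Gamma_k=\Gamma_{k,b_k}(1)$. By Lemma 3(a), these two inputs produce the same final latent state.

Change $u^-$ into $u^+$ one cell at a time, in chronological order. Let $\tilde x^k$ be the state under $u^+$ at the start of cell $k$. Let $\tilde F_k$ be $F$ composed with the flow of $u^-$ after that cell. Its derivatives of each fixed order are uniformly bounded. By (7), the $k$-th replacement changes the final value of $F$ by

$$\Big(\big((e^{\Gamma_k}-1)\sigma(u_{k,b_k}^{-1})\big)\cdot\tilde F_k\Big)(\tilde x^k)+O(N^{-\nu-2}).$$

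The algebra element here equals $\Gamma_k+\Gamma_ka$ with $|a|_L\le C/N$. By (11), the change is therefore

$$(\Gamma_k\cdot\tilde F_k)(\tilde x^k)+O(N^{-\nu-2}). \tag{19}$$

Every cell flow is $\mathrm{id}+O(1/N)$ in $C^2$. When $b_k=0$, both $u^\pm$ have the reference signature on cell $k$. By (7), their flows there differ from the reference flow by $O(N^{-\nu-2})$ in $C^1$. There are at most $\delta N$ other cells. It follows that

$$\|\tilde x^k-x^k\|+\|\tilde F_k-F_k\|_{C^1}\le C(\delta+1/N).$$

By (11), the vector field represented by $\Gamma_k$ has $C^1(\mathcal X)$-norm at most $CN^{-\nu-1}$. It is zero when $b_k=0$. Summing (19), the final values of $F$ under $u^\pm$ therefore differ by at least

$$N^{-\nu}\Big(\Big|\sum_k\mu_k(\Gamma_k)\Big|-C\delta^2-\frac CN\Big)\ge N^{-\nu}\Big(c_1\delta-C\delta^2-\frac CN\Big)\ge cN^{-\nu},$$

for a small fixed $\delta$ and large $N$. The decoder returns the same state for both inputs, so one of its errors is at least $cN^{-\nu}/2$.

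For continuous $\beta_j$, the latent trajectories from $\phi(\bar x)$ on $[0,1]$ stay in a compact set. Approximate the $\beta_j$ uniformly by polynomials on a compact neighborhood of that set. By induction over the blocks, the latent trajectories converge uniformly over all inputs. So do the decoded states, since $\psi$ is continuous. The constant $c$ does not depend on the approximating cascade, so the lower bound passes to the limit. ∎

### D. Remaining Proofs

*Proof of Corollary 1.* The least possible weights satisfy $w_0=0$ and $w_j=2w_{j-1}+L-j+1$. Hence

$$w_L=\sum_{i=1}^Li\,2^{i-1}=(L-1)2^L+1.$$

A nonvanishing core of level $L+1$ contains two nonvanishing cores of level $L$. Their weights do not decrease when the depth parameter increases. This gives $\nu_{L+1}\ge2\nu_L+1$.

Finally, the derived algebras of an ideal are ideals. By induction, the brackets of level $j$ span the $j$-th derived algebra of $\mathfrak I$. They all vanish on $\mathcal X$ exactly when their cores do. ∎

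*Proof of Theorem 2.* Write $\|\cdot\|_2$ for the $\mathcal L_2[0,t]$ norm, and put $e=\hat y-y$. Integrating (4), and using (15) with Assumption 2, gives

$$\|e\|_2\le CN^{-\nu}\|u\|_2,\qquad \|y\|_2+\|\hat y\|_2\le C(\|x_0\|+\|u\|_2),$$

uniformly in $t$. Therefore

$$\Big|\int_0^t\big(w(\hat y,u)-w(y,u)\big)\,ds\Big|\le CN^{-\nu}(\|Q\|+\|S\|)\big(\|u\|_2^2+\|x_0\|^2\big).$$

Absorbing the term in $\|x_0\|^2$ into $V$ proves (i).

For (ii), the form $w(Du,u)$ is positive definite. So there is $c>0$ such that $\int_0^tw(Du+e',u)\,ds\ge0$ whenever $\|e'\|_2\le c\|u\|_2$. Take $\kappa=CN^{-\nu}/c$, which is below one for large $N$, and put $e'=(1-\kappa)e/\kappa$. The corrected output equals

$$(1-\kappa)y+\kappa(Du+e').$$

Since $w$ is concave in $y$, its integrated supply is at least $-(1-\kappa)V(x_0)$. The uniform output error is $O(N^{-\nu})$ because $\hat y$ and $u$ are bounded. ∎

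*Proof of Proposition 1.* In (6), the linear parts of $g_1,g_2,g_3$ are the three rotation generators. The commutator of any two distinct generators is the third, up to sign. By induction, each level has three cores of the least possible weight with these linear parts, up to sign. They are nonzero, so $\nu_L=(L-1)2^L+1$.

For (5), put $V=x_1\partial_2$. Direct calculation gives

$$[\mathrm{ad}_{g_0}g_1,\mathrm{ad}_{g_0}^2g_1]=6V,\qquad [V,[g_0,V]]=2V.$$

Thus there are nonvanishing cores of level $j$ with weights

$$w_1=4L,\qquad w_j=2w_{j-1}+2(L-j+1).$$

Solving the recursion gives $w_L=(3L-2)2^L+2$.

To prove minimality, assign order $k$ to $x_1^ix_2^k\partial_1$ and order $k-1$ to $x_1^ix_2^k\partial_2$. The order $o(Y)$ of a nonzero polynomial field is the largest order of its terms. It is at least $-1$ and is subadditive under brackets. We claim that every nonvanishing core of level $j\ge1$ satisfies

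$$\mathrm{wt}(Y)\ge w_j+(L-j+1)(o(Y)+1). \tag{20}$$

Each outer $\mathrm{ad}_{g_b}$ raises the order by at most one. So (20) implies $\mathrm{wt}(Y)\ge w_j+(L-j)(o(Y)+1)$ for every nonvanishing bracket of level $j$.

A core of level one with $d$ letters has weight $L(d-1)$. Expand each $g_0$ into its linear part and $-x_1^3\partial_2$. The term without a cubic factor is a commutator of constant fields and vanishes. Every other term has at least three factors of order $-1$, namely two copies of $g_1$ and a cubic factor. Its order is therefore at most $d-6$. This proves (20) for $j=1$.

For a nonvanishing core $[Y,Y']$ of level $j\ge2$, put $s=L-j+1$. By induction, its weight is at least

$$2w_{j-1}+s\big(o(Y)+o(Y')+2\big)+s\ \ge\ w_j+s\big(o([Y,Y'])+1\big).$$

This proves (20), and hence $\nu_L=w_L$. ∎
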